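# Prescribing the convexificators of a convex feasible set: a converse of the normal cone formula

Claude

*Autonomous unpublished manuscript*

**Abstract** The normal cone of a convex feasible set with nonempty interior is known to be generated by the upper regular convexificators of nondegenerate, possibly discontinuous, constraints. We study the inverse problem: which sets can be prescribed as convexificators at all boundary points at once? For a single constraint, the only restriction is a pointwise one. For continuous constraints (one with arbitrary convexificators, or finitely many with compact ones) we give necessary and sufficient conditions. We then consider constraints whose convexificator at each active point is one nonzero vector. Every planar convex body is described by two continuous constraints of this kind, although Gâteaux differentiable ones may not suffice. A strictly convex body is described by finitely many of them, possibly discontinuous, if and only if its normal cones have a bounded number of extreme rays. For a certain strictly convex body in $\mathbb R^3$, three such constraints suffice, but no finite family of continuous ones does.

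**Keywords** Convex feasible set · Convexificator · Normal cone · Discontinuous constraints · Whitney extension

## 1 Introduction

This article is prompted by the work of Kabgani et al. (2017) on the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i\in I:=\{1,\dots,m\},\tag{1}$$

where the feasible set $K\subseteq\mathbb R^n$ is convex but the $g_i$ need not be. KKT conditions for (1) were obtained by Lasserre (2010) for differentiable constraints, by Dutta and Lalitha (2013) for Clarke regular ones, and by Martínez-Legaz (2015) for tangentially convex ones. Kabgani et al. allow discontinuous constraints and use upper regular convexificators (URCs). Their Theorem 2 reads as follows. Suppose that $int\,K\ne\emptyset$, that the constraints active at $x\in K$ have URCs $\partial^*g_i(x)$ not containing $0$, and that the others are upper semicontinuous at $x$. Then

$$N_K(x)=cl\,cone\bigcup_{i:\,g_i(x)=0}\partial^*g_i(x).\tag{2}$$

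Related estimates in terms of strong subdifferentials are given by Lara and Ramos (2026).

These results pass from the constraints to the set. We ask the reverse question, which does not seem to have been considered: *given $K$, which families of generators of its normal cones are the convexificators of some constraints, and is discontinuity ever needed to produce them?*

The closest earlier results are extension theorems. Whitney (1934) characterized the gradients of $C^1$ functions on a closed set, and Azagra and Mudarra (2017) did so for convex $C^1$ functions on a compact set. Aversa et al. (1985) proved that a function with a given relative Fréchet derivative on a closed set has a differentiable extension with that derivative exactly when the derivative is of Baire class one; see also Koc and Zajíček (2012). These theorems concern single-valued derivatives that are true limits. A URC is a set, possibly unbounded, and it records only an upper limit along each ray. In addition, our extensions must together cut out exactly $K$.

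Let $K$ be closed and convex with nonempty interior. Our results are the following.

- For one constraint, a pointwise condition is necessary and sufficient (Theorem 1). For compact convexificators not containing $0$, it is just (2).
- For continuous constraints, two further conditions of $\sigma$-compactness type are necessary and sufficient (Theorem 2). When $m\ge2$, we assume that the convexificators are compact.
- Every planar convex body has a description by two continuous constraints with one-point URCs. Gâteaux differentiable constraints fail when the corners are dense (Theorem 3).
- With one-point URCs, (2) bounds the number of extreme rays of the normal cones. For strictly convex bodies, such a bound is also sufficient for a finite description (Theorem 4).
- Theorem 4 is false for continuous constraints (Theorem 5). So the discontinuous functions admitted by Kabgani et al. enlarge the class of feasible sets that can be described with one-point URCs.

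Three devices are adapted from elsewhere. Lemma 2 uses the transfinite construction of two-point sets due to Mazurkiewicz (1914), so Theorems 1 and 4 rely on the axiom of choice. Proposition 1 is modelled on the classical description of upper limits of continuous functions by their level sets; see Elekes et al. (2022). Lemma 3 is a "Venetian blind" construction of the kind used by Falconer (1986).

Section 2 fixes the terminology. Sections 3 and 4 treat arbitrary and continuous constraints, respectively. Section 5 is devoted to one-point convexificators.

## 2 Preliminaries

Throughout, $n\ge2$, the set $K\ne\mathbb R^n$ is closed and convex with nonempty interior, and $X:=bd\,K$. We call $K$ a *convex body* if it is compact, and *strictly convex* if $X$ contains no segment. The tangent and normal cones are $T_K(x)$ and $N_K(x)$, and $cone\,A$ is the convex cone generated by $A$. The unit sphere is $\mathbb S$. The distance to $A$ is $\delta_A$, with $\delta_\emptyset=\infty$.

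A *ray* is a pair $(x,d)\in\mathbb R^n\times\mathbb S$, identified with $\{x+td:t>0\}$. If $x\in X$, then a short initial segment of the ray lies in $int\,K$, in $X$, or outside $K$. We call the ray *inner*, *flat* or *outer* accordingly. An outer ray never meets $K$. A ray is inner exactly when $d\in int\,T_K(x)$, that is, when $\langle\zeta,d\rangle<0$ for all nonzero $\zeta\in N_K(x)$. The inner rays form an open subset of $X\times\mathbb S$.

A map $\nu$ from a closed set into $\mathbb R^n$ is of *Baire class one* if it is a pointwise limit of continuous maps. Equivalently, the sets $\{\pm\nu_j<c\}$ are $\sigma$-compact for every coordinate $\nu_j$ and every $c$. The restriction of such a map to a nonempty closed set is continuous at a comeagre set of points (Kechris 1995, Sect. 24).

**Definition 1** (Jeyakumar and Luc 1999) A closed set $\Gamma\subseteq\mathbb R^n$ is a URC of $g:\mathbb R^n\to\mathbb R$ at $x$ if
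$$g^+(x;d):=\limsup_{t\downarrow0}\frac{g(x+td)-g(x)}t=\sup_{\zeta\in\Gamma}\langle\zeta,d\rangle,\qquad\forall d\in\mathbb R^n.$$

The next definition imposes the hypotheses of (2) along the whole boundary.

**Definition 2** Functions $g_i:\mathbb R^n\to\mathbb R$, $i\in I$, form an *admissible description* of $K$ if $K=\{x:g_i(x)\le0,\ i\in I\}$ and:

(i) if $x\in K$ and $g_i(x)=0$, then $g_i$ has a URC at $x$ that does not contain $0$;

(ii) if $x\in X$ and $g_i(x)<0$, then $g_i$ is upper semicontinuous at $x$.

It is a *one-point description* if the URCs in (i) are singletons.

At an interior point, the URC of an active constraint would be $\{0\}$. Hence the *active sets* $\{x\in K:g_i(x)=0\}$ lie in $X$. By (ii), they are closed and cover $X$.

**Definition 3** A *system* $(F_i,\Gamma_i)_{i\in I}$ consists of nonempty closed sets $F_i\subseteq X$ and nonempty closed sets $\Gamma_i(x)\subseteq\mathbb R^n$, $x\in F_i$. We put
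$$I(x):=\{i:x\in F_i\},\qquad p_i(x,d):=\sup_{\zeta\in\Gamma_i(x)}\langle\zeta,d\rangle .$$
An admissible description *realizes* the system if $F_i$ is the active set of $g_i$ and $\Gamma_i(x)$ is a URC of $g_i$ at every $x\in F_i$.

## 3 A converse of the normal cone formula

We first identify the pointwise restriction on a system:

**(N)** for every $x\in X$, $\ \{d:p_i(x,d)<0\ \ \forall i\in I(x)\}=int\,T_K(x)$.

Note that (N) implies $\Gamma_i(x)\subseteq N_K(x)\setminus\{0\}$.

**Lemma 1** *The active sets and URCs of an admissible description satisfy (N). If all $\Gamma_i(x)$ are compact, then (N) holds if and only if, for each $x\in X$, the set $\Gamma(x):=\bigcup_{i\in I(x)}\Gamma_i(x)$ omits $0$ and $cone\,\Gamma(x)=N_K(x)$.*

*Proof* The inclusion $\supseteq$ is inequality (6) of Kabgani et al. (2017), whose argument we recall. Convexity of $K$ gives $\Gamma_i(x)\subseteq N_K(x)$. If $K$ contains the ball of radius $\epsilon$ about $y$, then $p_i(x,y-x)\le-\epsilon\inf_{\Gamma_i(x)}\|\zeta\|<0$.

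If $(x,d)$ is not inner, then $\max_ig_i\ge0$ along the ray. The constraints inactive at $x$ stay negative near $x$, so $g_i^+(x;d)\ge0$ for some active $i$. This proves $\subseteq$.

Now let $\Gamma(x)$ be compact. Under (N), its polar cone is the closure of the left-hand side of (N), namely $T_K(x)$. Also, $cone\,\Gamma(x)$ is closed, since $\Gamma(x)$ is compact and some linear function is negative on it. Hence $cone\,\Gamma(x)=N_K(x)$. The converse follows from the description of $int\,T_K(x)$ in Sect. 2. □

Upper Dini derivatives can be raised on all rays independently.

**Lemma 2** *Let $g_0:\mathbb R^n\to\mathbb R$ vanish on $X$ and be negative on $int\,K$. Let $p:X\times\mathbb S\to(-\infty,\infty]$ satisfy $p\ge g_0^+$, be negative on inner rays, and vanish on flat rays. Then there is a function $g\ge g_0$ that vanishes on $X$, is negative on $int\,K$, equals $g_0$ almost everywhere, and satisfies $g^+=p$ on $X\times\mathbb S$.*

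*Proof* Take a null set $Z_0\subseteq\mathbb R$ with continuum many points in every interval. Then $Z:=\{y:\|y\|^2\in Z_0\}$ is null and has continuum many points in every segment.

Well-order the open segments of $\mathbb R^n$ so that each has fewer than continuum many predecessors. In each segment choose recursively a new point of $Z$ that lies on no line through two earlier points, except possibly the line of the segment itself. This excludes fewer than continuum many points, so the choice is possible.

For a line $L$, let $E_L$ be the set of points chosen for the segments in $L$. These sets are pairwise disjoint, and $E_L$ is dense in $L$. Moreover, $L$ contains at most two points of $\bigcup_{L'\ne L}E_{L'}$, since the last of three such points would violate the rule.

A line $L$ carries at most four inner or outer rays. Give them pairwise disjoint initial open segments that miss $X$. At the points $x+td\in E_L$ of the segment of $(x,d)$, put
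$$g(x+td):=\max\big\{g_0(x+td),\ \min\{t\,p(x,d),\sqrt t\}\big\}.$$
Put $g:=g_0$ at all remaining points. Apart from at most two points, the values of $g$ on the segment of $(x,d)$ are given by this formula or by $g_0$, and the formula applies on a dense set. Hence $g^+(x;d)=p(x,d)$. On flat rays both sides vanish. The other assertions are clear. □

**Theorem 1** *A system with $m=1$ is realized by an admissible description if and only if it satisfies (N). The constraint can be chosen Lebesgue measurable.*

*Proof* Necessity is Lemma 1. Under (N) we have $F_1=X$, and $p_1$ is negative on inner rays, zero on flat rays and nonnegative on outer rays. Apply Lemma 2 with $g_0=-1$ on $int\,K$ and $g_0=\delta_K^2$ elsewhere. □

*Remark 1* The union of the URCs of the active constraints in any admissible description satisfies (N) with $m=1$. So Theorem 1 determines all the unions that can occur in (2). No relation between different boundary points is required.

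## 4 Continuous constraints

### 4.1 An extension result

For a closed set $F$ and a function $p:F\times\mathbb S\to[-\infty,\infty]$, consider the following conditions.

**(A)** For every $c\in\mathbb R$, the set $\{p<c\}$ is $\sigma$-compact.

**(B)** The set $\{p<0\}$ is a countable union of compact sets $P$, each having a *length* $r>0$ such that $x+td\notin F$ for all $(x,d)\in P$ and $0<t\le r$.

If a continuous function $g$ vanishes on $F$, then $p=g^+$ satisfies both conditions, because
$$\{p<c\}=\bigcup_{k}\Big\{(x,d)\in F\times\mathbb S:\ \|x\|\le k,\ \ g(x+td)\le\big(c-\tfrac1k\big)t\ \ \forall t\in\big[0,\tfrac1k\big]\Big\}.\tag{3}$$
For sets of normal vectors the converse holds. Here we allow empty sets, with $\sup\emptyset=-\infty$.

**Proposition 1** *Let $F$ be a nonempty closed subset of a closed convex set $\Omega\subseteq\mathbb R^n$. Let $\Gamma(x)\subseteq N_\Omega(x)$ for $x\in F$, and suppose that $p(x,d):=\sup_{\zeta\in\Gamma(x)}\langle\zeta,d\rangle$ satisfies (A) and (B). Then there is a continuous $g:\mathbb R^n\to\mathbb R$ with $g=0$ on $F$, $g<0$ on $\Omega\setminus F$, and $g^+=p$ on $F\times\mathbb S$.*

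*Proof* *Step 1: a function with small derivatives.* Let $P$ be a nonempty set from (B), with length $r\le1$. By compactness,
$$\max\{t\in[0,r]:\ \delta_F(x+td)\le\epsilon\text{ for some }(x,d)\in P\}\to0\quad\text{as }\epsilon\downarrow0.$$
So there is a continuous $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(\delta_F(x+td))\ge\sqrt t$ for $(x,d)\in P$ and $t\le r$. Enumerate these functions as $\omega_j$ and put $b:=\delta_F+\sum_j2^{-j}\omega_j\circ\delta_F$. Then $b$ is continuous, vanishes on $F$, is positive elsewhere, and
$$(-b)^+\le p\quad\text{on }F\times\mathbb S.\tag{4}$$

*Step 2: construction.* By (A), there are rationals $c_j$ and compact sets $P_j$, $j\in\mathbb N$, such that $\{p<c\}=\bigcup_{j:\,c_j=c}P_j$ for each rational $c$.

Fix $k\in\mathbb N$ and cover $\mathbb S$ by finitely many closed sets $D$ of diameter at most $k^{-2}$. Consider the finitely many compact sets
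$$B(j,D):=\{x:(x,d)\in P_j\text{ for some }d\in D\},\qquad j\le k.$$
Divide $F$ into *classes of stage $k$*, two points being in the same class if they belong to the same sets $B(j,D)$. For a class $A$, let $Z_A$ be the union of those $B(j,D)$ that are disjoint from $A$, and put
$$\phi_A(y):=\sup\{\langle\zeta,y-x\rangle:\ x\in A,\ \zeta\in\Gamma(x),\ \|\zeta\|\le k\},$$
$$w_A:=\tfrac1k\min\{1,\delta_{Z_A}^2\},\qquad h_A:=\phi_A-|b+k\delta_F-w_A|.$$
Discard the classes for which the supremum is over the empty set. Since the $\zeta$ are normals of $\Omega$, we have $\phi_A\le0$ on $\Omega$ and $\phi_A\le k\delta_F$ everywhere. Thus $\phi_A$ is finite and $k$-Lipschitz, and
$$h_A\le w_A-b\le\tfrac1k-b.\tag{5}$$

Let $h$ be the supremum of $-b$ and of the functions $h_A$ of all stages. By (5), the maxima over the first $k$ stages converge uniformly to $h$. So $h$ is continuous. It vanishes on $F$ and is nonpositive on $\Omega$.

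*Step 3: $h^+\le p$.* Let $(x,d)\in P_j$, $k_0\ge j$ and $y=x+td$. There are three kinds of classes $A$.

- If $x\in Z_A$, then (5) gives $h_A(y)\le t^2-b(y)$.
- Suppose that $x\notin Z_A$ and that $A$ has stage $k\ge k_0$. Choose $D\ni d$ from the cover of that stage. Since $x\in B(j,D)$, this set meets $A$ and therefore contains $A$. So each $x'\in A$ has a direction $d'\in D$ with $p(x',d')<c_j$. For $\zeta\in\Gamma(x')$ with $\|\zeta\|\le k$ we get
$$\langle\zeta,y-x'\rangle\le t\langle\zeta,d\rangle\le t(c_j+1/k).$$
Hence $h_A(y)\le t(c_j+1/k_0)$.
- The remaining classes are finite in number. For each of them, $h_A$ is continuous and $h_A(x)\le-w_A(x)<0$, so $h_A(y)/t\to-\infty$.

With (4), this gives $h^+(x;d)\le c_j+1/k_0$. Since $k_0$ is arbitrarily large and $c_j$ can be any rational above $p(x,d)$, we obtain $h^+\le p$.

*Step 4: $h^+\ge p$.* Let $(x,d)\in F\times\mathbb S$, $\zeta\in\Gamma(x)$ and $t_0>0$. It suffices to find $t\in(0,t_0]$ with $h(x+td)\ge t\langle\zeta,d\rangle$.

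If $x+t_0d\in F$, then $t=t_0$ works. Otherwise choose $k\ge\|\zeta\|$ with $1/k<b(x+t_0d)$, and let $A$ be the class of $x$ at stage $k$. The function $b+k\delta_F-w_A$ is negative at $x$ and positive at $x+t_0d$. At a zero $x+td$ between these points, $h\ge h_A=\phi_A\ge t\langle\zeta,d\rangle$.

Finally, take $g:=h-\min\{1,\delta_F^2\}$. □

### 4.2 Characterization of the realizable systems

Proposition 1 produces the constraints one at a time. It remains to ensure that one of them is positive at each point outside $K$, although each may be forced to be negative along many outer rays.

**Theorem 2** *Assume that $m=1$ or that all the sets $\Gamma_i(x)$ are compact. Then the system $(F_i,\Gamma_i)_{i\in I}$ is realized by continuous functions if and only if it satisfies (N) and each $p_i$ satisfies (A) and (B) on $F_i\times\mathbb S$. In that case $g_i$ can be chosen $C^\infty$ outside $F_i$.*

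*Proof* Necessity follows from Lemma 1 and (3). For sufficiency, let $g_i$ be given by Proposition 1 with $\Omega=K$.

*Step 1: sets on which $g_i$ will not be changed.* Let $R_i$ be the set of rays in $F_i\times\mathbb S$ that are not inner and have $p_i<0$. We claim that $R_i$ is a countable union of compact sets $P$, each having a length as in (B) and satisfying
$$p_i(x',d)<0\quad\text{whenever }(x,d),(x',d')\in P.\tag{6}$$

If $m=1$, then $R_1=\emptyset$ by (N). Otherwise $p_i(x,\cdot)$ is finite and convex. So if $p_i(x,d)<0$, then $d$ lies in a simplex $\Delta$ with rational vertices at all of which $p_i(x,\cdot)$ is negative. For fixed $\Delta$, the set of points $x$ with this property is a countable union of compact sets $B$, by (A). We have $p_i<0$ on $B\times\Delta$. Intersecting these products with the sets from (B), and with the closed set of non-inner rays, proves the claim.

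List the resulting sets, for all $i$ together, as $P_1,P_2,\dots$, with lengths $r_j\le1/j$. Let $i_j$ be the constraint to which $P_j$ belongs. Define
$$\Sigma_j:=\{x+td:(x,d)\in P_j,\ 0\le t\le r_j\},$$
$$\tau_j(x):=\min\big(\{r_j\}\cup\{\tfrac12\delta_{\Sigma_l}(x):l<j,\ x\notin\Sigma_l\}\big).$$
The function $\tau_j$ is positive and upper semicontinuous. Hence the set $\Sigma_j'$, obtained from $\Sigma_j$ by replacing $r_j$ with $\tau_j(x)$, is compact. Since $r_j\le 1/j$, the set
$$Y_i:=\bigcup_{j:\,i_j=i}\Sigma'_j\setminus K$$
is relatively closed in $\mathbb R^n\setminus K$. Every ray with $p_i<0$ has an initial segment in $K\cup Y_i$.

*Step 2: the sets $Y_i$ do not overlap too much.* Let $\emptyset\ne I'\subseteq I$ and $y\in\bigcap_{i\in I'}Y_i$. For $i\in I'$, write
$$y=x_i+t_id_i,\qquad(x_i,d_i)\in P_{j(i)},\quad i_{j(i)}=i,\quad0<t_i\le\tau_{j(i)}(x_i).$$
Let $a\in I'$ maximize $j(a)$. The definition of $\tau_{j(a)}$ forces $x_a\in\Sigma_{j(i)}$ for every $i\in I'$.

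If also $i\in I(x_a)$, then (B) shows that $x_a$ is the base point of a ray in $P_{j(i)}$. By sublinearity and (6),
$$p_i(x_a,t_ad_a)\le p_i(x_a,x_i-x_a)+t_ip_i(x_a,d_i)<0.$$
Since $(x_a,d_a)$ is not inner, (N) yields
$$I(x_a)\not\subseteq I'.\tag{7}$$
In particular, $\bigcap_{i\in I}Y_i=\emptyset$.

Moreover, no $x\in X$ is a limit of points $y\in\bigcap_{i\in I(x)}Y_i$. Otherwise, apply (7) with $I'=I(x)$. Since the sets $F_i$ are closed, the points $x_a$ stay away from $x$. Then $t_a$ stays away from $0$, so $j(a)$ is bounded. Along a subsequence, $a$ and $j=j(a)$ are constant. In the limit, $x=x'+td$ with $(x',d)\in P_j$ and $0<t\le r_j$. As $x\in F_a$, this contradicts (B).

*Step 3: correction outside $K$.* For $y\notin K$, let $i(y)$ minimize $\delta_{F_i}(y)$ among the indices with $y\notin Y_i$. By Step 2, $\delta_{F_{i(y)}}(y)\to0$ whenever $y$ tends to a point of $X$.

Choose an open ball about $y$, of radius at most $\delta_K(y)/2$, that misses $Y_{i(y)}$. Let $V_i$ be the union of the balls with $i(y)=i$. The sets $V_i$ cover $\mathbb R^n\setminus K$, and $K\cap cl\,V_i\subseteq F_i$. A partition of unity gives continuous functions $\theta_i:\mathbb R^n\setminus K\to[0,1]$ that vanish outside $V_i$ and satisfy $\max_i\theta_i=1$. Put $\theta_i:=0$ on $K$ and
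$$\tilde g_i:=g_i+\theta_i\max\{0,\delta_K^2-g_i\}.$$

This function is continuous, because the last factor vanishes on $F_i$ and $\theta_i$ vanishes near each point of $K\setminus F_i$. On rays with $p_i<0$, it initially agrees with $g_i$. On the other rays from $F_i$, the inequalities $g_i\le\tilde g_i\le\max\{g_i,\delta_K^2\}$ give $\tilde g_i^+=p_i$. Outside $K$ we have $\max_i\tilde g_i\ge\delta_K^2>0$. Thus the $\tilde g_i$ realize the system.

Finally, on $\mathbb R^n\setminus F_i$ replace $\tilde g_i$ by a $C^\infty$ function lying between $\tilde g_i$ and $\tilde g_i+\min\{\delta_{F_i}^2,\ \delta_K+|\tilde g_i|/2\}$. This is possible because the tolerance is positive and continuous there, and it preserves all the required properties. □

*Remark 2* Condition (B) follows from (A) if no flat ray has $p_i<0$. Indeed, the inner and the non-inner rays in $\{p_i<0\}$ form $\sigma$-compact sets. A compact set of inner rays has a length, and outer rays miss $K$. So (B) can be omitted from Theorem 2 when $m=1$ or $K$ is strictly convex.

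**Corollary 1** *A system with $m=1$ is realized by a Lipschitz function if and only if it satisfies (N) and (A) and the sets $\Gamma_1(x)$ are uniformly bounded.*

*Proof* Necessity is clear. Conversely, suppose that all the sets $\Gamma_1(x)$ lie in the ball of radius $L$ about $0$. On an inner ray, (N) gives
$$p_1(x,d)\ge-L\,\delta_{bd\,T_K(x)}(d)\ge-L\liminf_{t\downarrow0}\delta_X(x+td)/t.$$
So (4) holds with $b=L\delta_X$. Use this $b$ in Proposition 1, and replace $k\delta_F$ there by $L\delta_X$. The proof is otherwise unchanged, and the functions $h_A$ now have a common Lipschitz constant. Outside $K$, replace $g$ by its maximum with $\min\{1,\delta_K^2\}$. □

*Example 1* Let $K$ be the unit ball, let $\lambda:\mathbb S\to(0,\infty)$ be any function, and put $\Gamma_1(x)=\{x/\lambda(x)\}$. By Theorem 1, this system is realized. The objective $-\langle x,\cdot\rangle$ then has the unique KKT multiplier $\lambda(x)$ at its minimizer $x$. A continuous realization exists exactly when $\lambda$ is of Baire class one. Thus the multipliers need not be locally bounded in $x$, even for a continuous constraint.

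## 5 One-point convexificators

In a one-point description, (2) and the KKT conditions take their classical form, with one vector for each active constraint. We now ask which sets have such descriptions.

### 5.1 Descriptions with continuity

For $\Gamma(x)=\{\nu(x)\}$, condition (A) says exactly that $\nu$ is of Baire class one.

**Corollary 2** *A strictly convex set $K$ has a one-point description by $m$ continuous functions if and only if there are maps $\nu_1,\dots,\nu_m:X\to\mathbb R^n\setminus\{0\}$ of Baire class one with $N_K(x)=cone\{\nu_1(x),\dots,\nu_m(x)\}$ for all $x\in X$.*

*Proof* Sufficiency follows from Theorem 2 and Remark 2, with $F_i=X$. Conversely, a description gives maps $\nu_i$ of Baire class one on its active sets. Where $g_i$ is inactive, put $\nu_i(x):=\nu_l(x)$, with $l$ the least active index. The finitely many pieces involved are $\sigma$-compact, so the extensions are of Baire class one. □

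**Theorem 3** *Let $K\subseteq\mathbb R^2$ be a convex body.*

(i) *$K$ has a one-point description by two continuous functions.*

(ii) *If the corners of $K$ are dense in $X$, then $K$ has no one-point description in which every constraint is locally Lipschitz or is Gâteaux differentiable on its active set.*

*Proof* (i) Orient $X$. Let $\nu_1(x)$ and $\nu_2(x)$ be the outer unit normals of the arcs arriving at and leaving $x$. They generate $N_K(x)$. They have countably many discontinuities, so they are of Baire class one.

Obtain $F_1$ from $X$ by deleting the open first third of each maximal segment. Obtain $F_2$ by deleting the open last thirds instead. With $\Gamma_i=\{\nu_i\}$, conditions (N) and (A) hold.

A flat ray with $p_1<-1/k$ starts at a corner with exterior angle at least $1/k$, and runs forward along a maximal segment. There are finitely many such rays, and each initially misses $F_1$. Applying the argument of Remark 2 to $\{p_1<-1/k\}$ gives (B) for $p_1$. The case of $p_2$ is symmetric, and Theorem 2 applies.

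(ii) Suppose that such a description exists. Some constraint $g$ is active on a whole arc, with URCs $\{\nu(x)\}$. We may take the arc to be the graph of a convex function, with $K$ above it. At a corner $q$, the nonzero normal $\nu(q)$ satisfies $\langle\nu(q),d\rangle<0$ for one of the two tangent directions $d$. If $g$ is locally Lipschitz, this is impossible, because $g$ vanishes on the arc.

Suppose that $g$ is Gâteaux differentiable on the arc. Then $g>0$ on an open vertical segment below each point $x$ of the arc, of some length $\tau(x)>0$. By Baire's theorem, a set $\{\tau>1/k\}$ is dense in a subarc. Take a corner $q$ inside this subarc, with $d$ as above. We have $g<0$ on an initial segment of $(q,d)$. Since $X$ contains no segment, this ray runs strictly below the graph. So it crosses the vertical segments on which $g>0$ arbitrarily near $q$, a contradiction. □

### 5.2 Descriptions without continuity

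**Theorem 4** *A strictly convex body $K\subseteq\mathbb R^n$ has a one-point description if and only if there is $k$ such that every $N_K(x)$ has at most $k$ extreme rays. The number of constraints can then be bounded in terms of $k$ and $n$.*

*Proof* Necessity follows from (2). For sufficiency, assume $0\in int\,K$ and let $\rho$ be the gauge of $K$. For $x\in X$, the subdifferential $\partial\rho(x)$ is a compact base of $N_K(x)$. It is therefore a polytope with at most $k$ vertices.

Fix $N=(n-1)\binom k2+1$ nonzero vectors $e_1,\dots,e_N$, any $n$ of which are linearly independent. On any set of at most $k$ points, some function $\langle\cdot,e_a\rangle$ is injective.

We colour the points $y\notin K$ with finitely many colours. Put
$$\Pi(y):=co\bigcup\{\partial\rho(x'):\ x'\in X,\ y-x'\notin int\,T_K(x')\},$$
a nonempty compact set, and choose $\zeta(y)\in\partial\rho(y)$. For each $j\le k$, do the following.

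1. Choose points $z_1,\dots,z_j$ whose convex hull is nearest to $\Pi(y)$ in the Hausdorff metric.
2. Write the point of this hull nearest to $\zeta(y)$ as a convex combination of the $z_l$. Renumber them so that $z_1$ has weight at least $1/j$.
3. For $a\le N$, let $c_{ja}$ be the number of indices $l$ with $\langle z_l,e_a\rangle<\langle z_1,e_a\rangle$.

The colour of $y$ is the array $c=(c_{ja})$, where $0\le c_{ja}<j$. Let $V_c$ be the set of points of colour $c$.

For $x\in X$, let $j$ be the number of vertices of $\partial\rho(x)$, and fix $a$ such that $\langle\cdot,e_a\rangle$ is injective on them. Let $\nu_c(x)$ be the vertex that has exactly $c_{ja}$ vertices below it in this ordering. We claim that
$$\text{if the ray }(x,d)\text{ meets }V_c\text{ arbitrarily near }x,\text{ then }\langle\nu_c(x),d\rangle\ge0.\tag{8}$$

Let $y=x+td\in V_c$ tend to $x$. The points $x'$ in the definition of $\Pi(y)$ include $x$, and they tend to $x$ by strict convexity. Upper semicontinuity of $\partial\rho$ gives $\Pi(y)\to\partial\rho(x)$. Hence, for our value of $j$, also $co\{z_1,\dots,z_j\}\to\partial\rho(x)$.

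Along a subsequence, the $z_l$ converge to the $j$ distinct vertices, and the colour forces $z_1\to\nu_c(x)$. We may also assume that $\zeta(y)\to\zeta^*\in\partial\rho(x)$ and that the weights converge. Then $\zeta^*$ is a convex combination of the vertices in which $\nu_c(x)$ has weight at least $1/j$.

By monotonicity of $\partial\rho$, the point $\zeta^*$ maximizes $\langle\cdot,d\rangle$ on $\partial\rho(x)$. Therefore so does $\nu_c(x)$. The maximum is nonnegative because the ray is outer. This proves (8).

For each array $c$, let $g_0$ equal $\delta_K^2$ on $V_c\cup X$ and $-1$ elsewhere. There are no flat rays, so (8) gives $g_0^+(x;d)\le\langle\nu_c(x),d\rangle$. Lemma 2 yields a function $g_c$ that is negative on $int\,K$, zero on $X$ and positive on $V_c$, with URCs $\{\nu_c(x)\}$. These $(k!)^N$ functions describe $K$. □

We make no claim that this number of constraints is optimal. Strict convexity, however, cannot be dropped.

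*Example 2* Consider the convex function
$$\varphi(u,v):=\sum_{k\ge1}2^{-k}\max\{v^2,\ v^2-(v-v_k)^2+\epsilon_k(u-u_k)\}.$$
Its $k$th term is differentiable outside the parabola $\epsilon_k(u-u_k)=(v-v_k)^2$. On this parabola, the subdifferential of that term is a segment.

Choose the parameters recursively. The points $(u_k,v_k)$ are to be dense in $(0,1)^2$, with distinct $v_k$, and none is to lie on an earlier parabola. Take $0<\epsilon_k<1$ with $\epsilon_k<(v_j-v_k)^2$ for all $j<k$, and such that no three parabolas meet. The last requirement excludes only finitely many values.

Each subdifferential of $\varphi$ is then a translate of a sum of at most two segments. So, for large $M$, the normal cones of the convex body
$$K=\{(u,v,w):\ (u,v)\in[0,1]^2,\ \varphi(u,v)\le w\le M\}$$
have at most six extreme rays.

In a one-point description, some constraint would be active on an open part of the graph of $\varphi$, and hence near the point over some $(u_k,v_k)$. The function $\varphi(\cdot,v_k)$ is piecewise linear on $[0,1]$, with a kink at $u_k$. The URC at this point is therefore orthogonal to two independent vectors in the $(u,w)$-plane, and so to $(0,0,1)$. This contradicts (N).

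### 5.3 An example in which discontinuity is necessary

For countably many base points in the plane, the sets $E_L$ of Lemma 2 can be replaced by $\sigma$-compact ones.

**Lemma 3** *Let $Q$ be a countable subset of a parabola in $\mathbb R^2$, and let $\epsilon_q>0$ for $q\in Q$. There are sets $S_q$, lying within distance $\epsilon_q$ of $q$ and missing the parabola, such that:*

- *$S_q\cup\{q\}$ is compact;*
- *every ray from $q$ meets $S_q$ arbitrarily near $q$;*
- *no line meets three of the sets $S_q$.*

*Proof* Say that a set *blocks* $q$ if it omits $q$ and meets every ray from $q$. Let $O_0$ be a punctured open disc about $q$. Let $E_1,E_2,\dots$ be closed sets, each of which is nowhere dense on every line through $q$. Then some compact subset of $O_0\setminus\bigcup_lE_l$ blocks $q$.

Indeed, if an open set $O_{l-1}$ blocks $q$, then so does $O_{l-1}\setminus E_l$. By compactness of $\mathbb S$, finitely many open discs with closures in the latter set form a blocking set $O_l$. Take $\bigcap_{l\ge1}cl\,O_l$.

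Now let $q_1,q_2,\dots$ list each point of $Q$ infinitely often. Choose recursively a compact set $S^j$ that blocks $q_j$, lies within $\min\{\epsilon_{q_j},1/j\}$ of it, and misses the following sets:

(a) the parabola; all lines joining two points of $Q\setminus\{q_j\}$; and, for each $q\in Q\setminus\{q_j\}$, countably many lines through $q$ that miss $q_j$ and have a dense set of directions;

(b) for $i<j$ and $q\in Q$ with $q,q_i,q_j$ distinct, the union of the lines through $q$ that meet $S^i$;

(c) for $l,i<j$ with $q_l,q_i,q_j$ distinct, the union of the lines that meet both $S^l$ and $S^i$.

The sets in (a) can serve as sets $E_l$, since no three points of $Q$ are collinear. By (a) for $S^i$, a set in (b) is closed, omits $q_j$, and consists of lines with a nowhere dense set of directions. So it can serve as well.

In (c), the earlier choices (b) ensure that no line through $q_j$ meets both $S^l$ and $S^i$. In particular, these compact sets are disjoint. So the finitely many sets in (c) are closed and omit $q_j$, and we avoid them by shrinking $O_0$.

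The sets $S_q:=\bigcup_{j:\,q_j=q}S^j$ have the stated properties. □

**Theorem 5** *There is a strictly convex body $K\subseteq\mathbb R^3$ that has a one-point description by two quadratic polynomials and one upper semicontinuous function, but has no one-point description by continuous functions.*

*Proof* *The body.* Write $x=(u,v,w)$ and $s:=v-u^2$. Let $C$ be the middle-thirds Cantor set. For each gap $J=(a,b)$ of $C$, of length $|J|=3^{-k}$, put
$$\beta_J:=(u-a)(b-u),\qquad\vartheta_J:=\tfrac12\sin k,\qquad\ell_J:=\beta_J+\vartheta_Js.$$
Let $\mu:=\max\{|s|,\sup_J\ell_J\}$ and $K:=\{x:3\|x\|^2+\mu\le9\}$. The function $2\|x\|^2+\mu$ is a finite-valued supremum of convex quadratics. So $K$ is a strictly convex body with $0$ in its interior.

*The description.* In the $(u,v)$-plane, let $F:=\{(u,u^2):u\in C\}$. Let $Q\subseteq F$ consist of the points over the endpoints of the gaps.

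Apply Proposition 1 with $\Omega=\mathbb R^2$, taking $\Gamma=\{0\}$ on $F\setminus Q$ and $\Gamma=\emptyset$ on $Q$. Condition (A) holds because $Q$ is countable, and (B) holds by the argument of Remark 2. We obtain a continuous function $\gamma_0$, zero on $F$ and negative elsewhere. Its upper Dini derivatives in unit directions equal $0$ on $F\setminus Q$ and $-\infty$ on $Q$.

Apply Lemma 3 with $\epsilon_q$ equal to the length of the gap adjacent to $q$. If $q,q'$ are the points over the ends of $J$, define the compact sets
$$M_J:=\{|s|\le3\beta_J\},\qquad H_J:=M_J\cup S_q\cup S_{q'}.$$
Put
$$\gamma(y):=\max\big\{\gamma_0(y),\ \sup\{\ell_J(y):y\in H_J\}\big\}.$$
As $|J|\to0$, both $\delta_F$ and $\ell_J$ tend to $0$ uniformly on $H_J$. Hence the sets $H_J$ are locally finite outside $F$, and $\gamma$ is upper semicontinuous. Also, $\gamma=0$ on $F$.

The inequality $\ell_J\ge|s|$ implies $|s|\le2\beta_J$, so $\max\{|s|,\gamma\}=\mu$. Therefore $K$ is described by
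$$g_{1,2}:=3\|x\|^2\pm s-9,\qquad g_3:=3\|x\|^2+\gamma(u,v)-9.$$
The functions $g_1,g_2$ are convex and negative at $0$, so their gradients do not vanish where they are active.

Where $g_3$ is active, the point $y=(u,v)$ satisfies $\gamma(y)\ge|s(y)|$. We show that $\gamma^+(y;\cdot)$ is linear at each such point $y=(u_0,v_0)$.

Suppose first that $y\notin F$. Then $\ell_J(y)\ge|s(y)|$ for some $J$ with $u_0\in J$, and $y\in int\,M_J$. At $y$, the function $\ell_J$ strictly exceeds $\gamma_0$ and every other $\ell_{J'}$. So $\gamma=\ell_J$ near $y$.

If $y\in F$, then by Lemma 3 every ray from $y$ initially misses all the sets $S_q$ with $q\ne y$. Two cases remain.

- Let $y\in F\setminus Q$. On $M_J$ we have $\ell_J\le\frac52\beta_J\le\frac52|J|\,|u-u_0|$, and only short gaps $J$ matter near $y$. So $\gamma^+(y;\cdot)=\gamma_0^+(y;\cdot)=0$.
- Let $y\in Q$ lie over an end of $J$. Every other gap $J'$ with $|J'|\le|J|$ is at distance at least $|J'|$ from $u_0$. Hence $|s|\le\frac34|J'|^2<(u-u_0)^2$ on $M_{J'}$. Along a ray from $y$ we have $s=t\langle\nabla s(y),d\rangle-(u-u_0)^2$, so $|s|\ge(u-u_0)^2$ for small $t$. Thus the ray initially misses all $M_{J'}$ with $J'\ne J$. It meets $S_y$ arbitrarily near $y$, and $\gamma_0/t\to-\infty$ along it. So $\gamma^+(y;d)=\langle\nabla\ell_J(y),d\rangle$.

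At all these points, $0\le u\le1$ and $|s|\le\gamma\le\frac1{18}$. So $g_3=0$ forces $w\ne0$, and the one-point URC of $g_3$ has third coordinate $6w\neq0$. Hence $g_1,g_2,g_3$ form a one-point description.

*No continuous description exists.* For $u\in C$, let $x_u$ be the boundary point $(u,u^2,w)$ with $w>0$. The vectors $6x_u$, $\nabla s$ and $(1,0,0)$ form a basis. By (2), each nonzero normal at $x_u$ has a positive first coefficient in this basis. Call the ratio of its second coefficient to its first its *slope*.

If $u$ is an end of $J$, then (2) shows that $N_K(x_u)$ is generated by the three independent vectors $6x_u\pm\nabla s$ and $6x_u+\nabla\ell_J$. So it has an extreme ray of slope $\vartheta_J$.

Suppose that $K$ has a one-point description by $m$ continuous functions. On some nonempty relatively clopen part of $C$, each constraint is active at all of the points $x_u$ or at none. The URCs of the active constraints are of Baire class one, by (3), so they have a common point of continuity in this part. Near that point, their slopes lie in at most $m$ closed intervals of total length less than $1$.

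By (2), each extreme ray contains one of these URCs. Every nonempty open part of $C$ contains ends of gaps of length $3^{-k}$ for all large $k$. Hence the intervals contain $\frac12\sin k$ for all large $k$. These numbers are dense in $[-\frac12,\frac12]$, a contradiction. □

## References

- Aversa V, Laczkovich M, Preiss D (1985) Extension of differentiable functions. Comment Math Univ Carolin 26:597–609
- Azagra D, Mudarra C (2017) Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc Lond Math Soc 114:133–158
- Dutta J, Lalitha CS (2013) Optimality conditions in convex optimization revisited. Optim Lett 7:221–229
- Elekes M, Flesch J, Kiss V, Nagy D, Poór M, Predtetchinski A (2022) Games characterizing limsup functions and Baire class 1 functions. J Symb Log 87:1459–1473
- Falconer KJ (1986) Sets with prescribed projections and Nikodym sets. Proc Lond Math Soc 53:48–64
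- Jeyakumar V, Luc DT (1999) Nonsmooth calculus, minimality, and monotonicity of convexificators. J Optim Theory Appl 101:599–621
- Kabgani A, Soleimani-damaneh M, Zamani M (2017) Optimality conditions in optimization problems with convex feasible set using convexificators. Math Methods Oper Res 86:103–121
- Kechris AS (1995) Classical descriptive set theory. Springer, New York
- Koc M, Zajíček L (2012) A joint generalization of Whitney's $C^1$ extension theorem and Aversa–Laczkovich–Preiss' extension theorem. J Math Anal Appl 388:1027–1037
- Lara F, Ramos A (2026) On optimality conditions for mathematical programming problems based on strong subdifferentials. arXiv:2604.12166
- Lasserre JB (2010) On representations of the feasible set in convex optimization. Optim Lett 4:1–5
- Martínez-Legaz JE (2015) Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints. Optim Lett 9:1017–1023
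- Mazurkiewicz S (1914) Sur un ensemble plan qui a avec chaque droite deux et seulement deux points communs (in Polish). C R Soc Sci Varsovie 7:382–384
- Whitney H (1934) Analytic extensions of differentiable functions defined in closed sets. Trans Am Math Soc 36:63–89
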